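\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact adaptive minimax risk for the drift of a diffusion on the whole line, with or without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax risk for estimating the drift of a scalar diffusion along its entire path, over Sobolev balls of any positive order on the real line. The process may be ergodic, null recurrent or transient. The risk is an explicit functional of the law of the local time, and one adaptive sequential estimator attains it. For ergodic processes on a bounded interval the functional reduces to Pinsker's bound. On the line, both the rate and the constant can be different.
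\end{abstract}

\section{Introduction}

Suppose that we observe a solution of
\begin{equation}\label{sde}
dy_t=S(y_t)\,dt+dw_t,\qquad 0\le t\le T,
\end{equation}
where $w$ is a Wiener process and the drift $S$ is unknown. The starting point is nonrandom, and we translate it to $0$.

Galtchouk and Pergamenshchikov \cite{GP} considered strongly confining Lipschitz drifts in a periodic Sobolev ball on $[a,b]$, of integer order $\beta$ and squared radius $r$. They showed that an adaptive sequential procedure attains the sharp $L_2[a,b]$ risk $T^{-p}\,\mathsf P(\int_a^b q^{-1})$. Here $q$ is the invariant density and
\begin{equation}\label{pin}
p=\frac{2\beta}{2\beta+1},\qquad
\mathsf P(z)=((2\beta+1)r)^{1-p}\Big(\frac{\beta z}{\pi(\beta+1)}\Big)^{p}
\end{equation}
is the constant of Pinsker \cite{Pi}.

The other sharp $L_2$ results for this model that we know of also require ergodicity. Dalalyan and Kutoyants \cite{DK} and Dalalyan \cite{Da} work on the line, in shrinking neighbourhoods, and suppress the tails by putting the weight $q^2$ in both the loss and the ball. Strauch \cite{St} treats several dimensions, and \cite{GP22} treats discrete data. Rates on noncompact sets are given in \cite{CG}. For recurrent processes that need not be ergodic, rates are known at a point \cite{LL} and on a compact set \cite{LLL}. For compactly supported drifts, Delattre and Hoffmann \cite{DH} proved asymptotic equivalence to a mixed Gaussian white noise.

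In this paper we remove the bounded interval and the ergodicity together, and keep the exact constant. A path says nothing about the drift at points it has not visited, so on the line we use the loss
\[
\int_0^T(\hat S-S)^2(y_t)\,dt .
\]
This is the squared Hellinger semimetric of the model \cite{MVZ}.

On a bounded interval, the local time of a recurrent process is asymptotically one random variable times a fixed function. On the line this is false, and the risk may be determined in distant regions where the local time is a nondegenerate random field. In addition, a Sobolev ball on the line can contain ergodic, null recurrent and transient drifts at once. We give a single formula for the risk that covers all these cases. Around Brownian motion it equals an explicit constant times $\sqrt T$, for every smoothness. Around an ergodic process with $q(x)\sim c|x|^{-\kappa}$ it has Pinsker's form if $\kappa>2\beta$ and a larger order if $\kappa<2\beta$. The same proof gives the bound of \cite{GP} on $[a,b]$ for every real $\beta>0$, without periodicity or a Lipschitz condition.

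Several tools are borrowed. Collecting data at each point until a prescribed occupation level is reached is the idea of the sequential estimators in \cite{GP}; a version with local time appears in \cite{DR}. We use blockwise shrinkage \cite{EP} in the penalized form of \cite{CT}, a polynomial--cosine basis as in \cite{Ef}, and localized Gaussian priors as in \cite{GN,GP}. A supremum over prior covariances of an expectation over the design occurs in \cite{PWX}, where it describes minimax risks up to constant factors for designs independent of the parameter.

Section 2 states the results and Section 3 constructs the estimator. Sections 4 and 5 prove the upper and lower bounds. Auxiliary statements are proved in the Appendix.

\section{Main results}

For locally integrable $S$, equation \eqref{sde} has a weak solution that is unique in law \cite[Section 5.5]{KS}. For the drifts below it does not explode, by Feller's test. Let $L_t(x)$ be its jointly continuous local time, so that $\int_0^tF(y_s)\,ds=\int F L_t\,dx$. Put
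\[
m(x)=m_S(x)=\exp\Big(2\int_0^xS\Big).
\]
If $m$ is integrable, the process is ergodic with invariant density $q=m/\int m$.

For an interval $J$, let $\|\cdot\|_J$ be the norm of $L_2(J)$. For an integer $k\ge0$ put $\|f\|_{k,J}^2=\sum_{i=0}^k\|f^{(i)}\|_J^2$ and $\varpi_k(\omega)=\sum_{i=0}^k\omega^{2i}$. For $\beta=k+\alpha$ with $0<\alpha<1$, put $\varpi_\beta=\varpi_k^{1-\alpha}\varpi_{k+1}^{\alpha}$ and use the interpolation norm
\begin{equation}\label{norm}
\|f\|^2_{\beta,J}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty
\inf_{f_1}\big(\|f-f_1\|^2_{k,J}+u\|f_1\|^2_{k+1,J}\big)\frac{du}{u^{1+\alpha}} .
\end{equation}
On $\R$ this is the Sobolev norm with Fourier weight $\varpi_\beta$. The squared norm is superadditive over intervals with disjoint interiors.

Fix $\beta>0$ and $r>0$, and write $\varpi=\varpi_\beta$. As in \cite{GP}, the ball has a known centre $S_0$, which we take to be locally square integrable. We treat two problems in parallel.

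\medskip\noindent\textbf{The line problem.} Put $I=\R$ and $\nu=1$. On each of the two half-lines, $S_0$ satisfies one of the following conditions.
\begin{itemize}
\item[$\mathbf H_1)$] $S_0$ is square integrable.
\item[$\mathbf H_2)$] For some $M$ and all large $|x|$, $\ -M|x|\le S_0(x)\sgn x\le-1/M$.
\end{itemize}
The class is the full ball $W=\{S:\|S-S_0\|^2_{\beta,\R}\le r\}$. Every centre allowed in \cite{GP} is admissible. So are $S_0=0$ and all drifts that behave like $c/x$ at infinity, with $c$ of either sign.

\medskip\noindent\textbf{The interval problem.} Put $I=[a,b]$ and $\nu=0$. Fix $M>|a|+|b|$. Let $\Sigma$ consist of the drifts with $|S(x)|\le M(1+|x|)$ off $I$ and $S(x)\sgn x\le-1/M$ for $|x|\ge M$. We assume $S_0\in\Sigma$ and put $W=\{S\in\Sigma:\|S-S_0\|^2_{\beta,I}\le r\}$. For integer $\beta$ and large $M$, this contains the class of \cite{GP}.

\medskip
In both problems the risk is
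\[
\cR_T(\hat S,S)=\E_S\int_I(\hat S-S)^2\,L_T^{\nu}\,dx,\qquad 0^0=1.
\]
A \emph{profile} is a measurable function $g:I\times(0,\infty)\to[0,\infty)$. It describes how a signal is distributed over position and frequency. For a nonnegative random field $\Lambda$ on $I$, define
\[
\cE(g)=\frac1\pi\iint\varpi(\omega)g(x,\omega)\,d\omega\,dx,\qquad
Q(g;\Lambda)=\frac1\pi\iint\frac{\Lambda(x)^\nu g(x,\omega)}{1+\Lambda(x)g(x,\omega)}\,d\omega\,dx,
\]
\begin{equation}\label{rho}
\rho[\Lambda]=\sup_{\cE(g)\le r}\E\,Q(g;\Lambda).
\end{equation}
Our normalizing coefficient is $\rho_T(S)=\rho[L_T]$, computed under $\P_S$. It depends only on the one-dimensional laws of the local time. With $G_x(u)=\E\,\Lambda(x)^\nu(1+u\Lambda(x))^{-2}$, we show in Appendix A.4 that
\begin{equation}\label{dual}
\rho[\Lambda]=\inf_{\mu>0}\Big\{\mu r+\frac1\pi\int_I\int_0^\infty\!\!\int_0^\infty
\big(G_x(u)-\mu\varpi(\omega)\big)_+\,du\,d\omega\,dx\Big\}.
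\end{equation}

The estimator $\hat S_*$ of Section 3 depends on neither $\beta$ nor $r$.

\begin{theorem}\label{T1}
In both problems there are constants $C$ and $T_0$ such that, for all $T\ge T_0$,
\[
\sup_{S\in W}\frac{\cR_T(\hat S_*,S)}{\rho_T(S)}\le1+\frac C{\ln T}.
\]
\end{theorem}

For the converse, write $\rho_T=\rho_T(S_0)$. Call a sequence $T_n\to\infty$ \emph{regular} if
\begin{equation}\label{reg}
\frac{\rho_{u_nT_n}}{\rho_{T_n}}\to1\ \text{ whenever }u_n\to1,
\qquad\int_0^\infty\rho_{uT_n}e^{-u}\,du=O(\rho_{T_n}).
\end{equation}
If $\rho_T\sim CT^{\theta}$ with $C>0$ and $\theta>-1$, every sequence is regular. Let
\[
\cU_T=\Big\{S\in W:\ \sup_x\Big|\int_0^x(S-S_0)\Big|\le\lceil\ln T\rceil^{-3}\Big\}.
\]

\begin{theorem}\label{T2}
{\rm(i)} In both problems, along every regular sequence,
\begin{equation}\label{mm}
\inf_{\hat S}\sup_{S\in W}\frac{\cR_T(\hat S,S)}{\rho_T(S)}\to1,
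\qquad
\inf_{\hat S}\sup_{S\in\cU_T}\frac{\cR_T(\hat S,S)}{\rho_T(S_0)}\to1 .
\end{equation}
The infima are over all estimators based on $(y_t)_{t\le T}$, and $\hat S_*$ attains both limits.

{\rm(ii)} In the line problem, let $S_0$ be any admissible centre and let $\eta>0$. The set of $T$ at which either quantity in \eqref{mm} differs from $1$ by more than $\eta$ has logarithmic density zero.
\end{theorem}

The next theorem evaluates the risk. In each of its cases, \eqref{mm} holds as $T\to\infty$ with no exceptional set.

\begin{theorem}\label{T3}
{\rm(i)} In the interval problem, $\rho_T(S)\sim T^{-p}\,\mathsf P(\int_a^bq_S^{-1})$ uniformly over $W$.

In the line problem the following hold.

{\rm(ii)} If $S_0$ is ergodic and $\int q^{1/(2\beta)}<\infty$, then
\[
\rho_T\sim T^{1/(2\beta+1)}\,\mathsf P\Big(\int_\R q^{1/(2\beta)}\Big).
\]

{\rm(iii)} Suppose $S_0$ is ergodic and $q(x)\sim c|x|^{-\kappa}$ as $|x|\to\infty$, with $1<\kappa<2\beta$. Let $Z$ be a squared Bessel process of dimension $0$ started at $1$. Then
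\[
\rho_T\sim T^{1/(\kappa+1)}\rho[\Lambda],\qquad
\Lambda(x)=\frac c{|x|^{\kappa}}\,Z\Big(\frac{|x|^{\kappa+1}}{c(\kappa+1)}\Big).
\]

{\rm(iv)} If $S_0=0$, then $\rho_T=\sqrt T\,\rho[\Lambda]$, where $\Lambda(x)=(|N|-|x|)_+$ and $N$ is standard normal.

The constants in {\rm(iii)} and {\rm(iv)} are finite and positive.
\end{theorem}

\begin{remark}\rm
Case (i) is the constant of \cite{GP}. Case (iv) concerns the centre $S_0=0$, which had to be excluded there. In (iii) and (iv) the least favourable signals have frequencies of order one and are spread over a growing region. For this reason the constant involves all of $\varpi$, and not only its leading term.
\end{remark}

\begin{remark}\rm
We do not know whether the exceptional horizons in Theorem \ref{T2}(ii) can be removed for every centre. Theorem \ref{T1} has no such exceptions.
\end{remark}

Below, $T$ is large and $f=S-S_0$. The constants $c,C>0$ do not depend on $T$ or on $S\in W$. A quantity is \emph{negligible} if it is $O(T^{-k})$ for every $k$, uniformly over $W$. An event is negligible if its probability is. We write $\Psi_t(g,S)=\E_SQ(g;L_t)$ and use two groups of elementary facts.
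\begin{itemize}
\item $Q$ is increasing and concave in $g$, and vanishes at $g=0$.
\item $\varpi$ is increasing, $\ln\varpi$ is Lipschitz, $\varpi(\omega)\ge\max(1,\omega^{2\beta})$, $\varpi(\omega)\sim\omega^{2\beta}$ at infinity, and $\varpi(u\omega)\le u^{2\beta}\varpi(\omega)$ for $u\ge1$.
\end{itemize}

\section{Adaptive procedure}

Put
\[
D=\lceil\ln T\rceil,\qquad\ve=1/D,\qquad d=D^4,\qquad H=D^5,\qquad\ell_0=D^{12}.
\]
In the line problem, the \emph{coarse cells} are the intervals $[iH,(i+1)H]$, $i\in\mathbb Z$. Each is divided into $D^{12}$ \emph{fine cells} of length $D^{-7}$. In the interval problem, we divide $I$ into $D^7$ equal fine cells, and there are no coarse cells.

On a cell $J$ with left end $z_J$, apply the Gram--Schmidt process to
\[
1,\ x,\ \dots,\ x^{d-1},\quad\cos\big(\omega_{J,j}(x-z_J)\big)\ \ (j\ge1),
\qquad\omega_{J,j}=\pi j_+/|J|.
\]
This gives an orthonormal basis $(\phi_j)_{j>-d}$ of $L_2(J)$, in which the polynomials have indices $j\le0$. We extend its elements by zero. Appendix A.2 shows that, for $d>\beta+2$,
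\begin{equation}\label{ell}
\sum_{j>-d}\varpi(\omega_{J,j})\langle f,\phi_j\rangle^2\le\|f\|^2_{\beta,J}.
\end{equation}

For integers $n\ge1$, define the sequential coefficients
\[
Y_n(\phi)=\frac1n\int_0^T\phi(y_t)\mathbf 1_{\{L_t(y_t)\le n\}}\,\big(dy_t-S_0(y_t)\,dt\big).
\]
Let $n_J=\lfloor\min_JL_T\rfloor$, and let $B_l=\{ld+1,\dots,(l+1)d\}$ for $l\ge-1$. If $n_J\le3\ell_0$, put $\hat f_J=0$. Otherwise take $n=n_J$ and put
\[
\hat f_J=\sum_{-1\le l<\exp(D^{3/2})}\lambda_l\sum_{j\in B_l}Y_n(\phi_j)\phi_j,
\qquad
\lambda_l=\Big(1-\frac{(1+2\ve)d}{n\sum_{j\in B_l}Y_n(\phi_j)^2}\Big)_+ .
\]

Let $\hat f^{\rm fine}$ be the sum of the $\hat f_J$ over the fine cells. In the interval problem, put $\hat f=\hat f^{\rm fine}$. In the line problem, we use a coarse cell where the local time is nearly constant on it. Write $\osc_K=\max_K-\min_K$ and $\gamma(u)=\min\{1,(u/\ve-1)_+\}$. On each coarse cell $K$, put
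\[
\hat f=\hat\gamma_K\hat f^{\rm fine}+(1-\hat\gamma_K)\hat f_K,\qquad
\hat\gamma_K=\begin{cases}\gamma(\osc_K\ln L_T),&n_K>3\ell_0,\\ 1,&n_K\le3\ell_0.\end{cases}
\]
Finally, let $\hat S_*=S_0+\hat f$ if $\int_I\hat f^2L_T^\nu\le T^3$, and $\hat S_*=S_0$ otherwise.

The proofs use an interval $X$. In the interval problem, $X=I$. In the line problem, $X=[-R_-,R_+]$, where $R_\pm=H\lceil T^{4/5}/H\rceil$ on a half-line of type $\mathbf H_1)$ and $R_\pm=H$ on one of type $\mathbf H_2)$. Since $\osc_J\ln m\le2\int_J|S|$, the assumptions and the Cauchy--Schwarz inequality give
\begin{equation}\label{rough}
\osc_J\ln m\le\ve/2\quad
\begin{array}{l}\text{for all fine cells in $X$, and}\\ \text{for all but $CD^7$ coarse cells in $X$.}\end{array}
\end{equation}
The following is proved in Appendix A.1.

\begin{proposition}\label{P1}
Uniformly over $S\in W$:
\begin{itemize}
\item[\rm(a)] For all $x$ and $\ell$, $\P_S(L_T(x)>\ell)\le e^{1-c\ell/T}$ and $\E_SL_T(x)\le CTm(x)$.
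\item[\rm(b)] In the line problem, the event that the path leaves $X$ by time $T$ is negligible.
\item[\rm(c)] Outside a negligible event, the following holds for all $t\ge0$. Let $J\subset X$ be an interval of length at most $H$ that starts at the left end of a fine cell and satisfies $\osc_J\ln m\le3\ve$. Then
\[
\max_JL_t\le3\ell_0\qquad\text{or}\qquad|\osc_J\ln L_t-\osc_J\ln m|\le2\ve^2 .
\]
\item[\rm(d)] In the interval problem, $\P_S(\sup_I|L_T/(Tq)-1|>\eta)\le C_\eta/T$ for every $\eta>0$.
\end{itemize}
\end{proposition}

Put $U=(1+\inf_IL_T)^{\nu-1}$. Parts (a) and (d) imply
\begin{equation}\label{U}
\E_SU\le CT^{\nu-1},\qquad
\sup_x\E_S\big[L_T(x)^\nu\mathbf 1_A\big]\text{ is negligible whenever $A$ is.}
\end{equation}

The estimator satisfies a pathwise oracle inequality on each cell. Let $g_{J,l}=d^{-1}\sum_{j\in B_l}\langle f,\phi_j\rangle^2$.

\begin{proposition}\label{P2}
Outside a negligible event, every cell $J\subset X$ satisfies $\|\hat f_J-f\|_J^2\le2\|f\|_J^2$ and, if $n_J>3\ell_0$,
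\[
\|\hat f_J-f\|^2_J\le(1+C\ve)\sum_{l\ge-1}\frac{d\,g_{J,l}}{1+n_Jg_{J,l}}+T^{-3}\|f\|^2_{\beta,J}.
\]
\end{proposition}

\begin{proof}
Fix $J$ and $n$, and let $\phi$ be bounded and supported in $J$. The extended occupation formula \cite[Chapter VI]{RY} gives
\[
\int_0^TF(y_t)\mathbf 1_{\{L_t(y_t)\le n\}}\,dt=\int F\min(L_T,n)\,dx .
\]
So the martingale $M_t=\int_0^t\phi(y_s)\mathbf 1_{\{L_s(y_s)\le n\}}\,dw_s$ has the bounded bracket $\langle M\rangle_T=\int\phi^2\min(L_T,n)$. With an independent Wiener process $w'$ on $J$, put
\[
\xi_n(\phi)=n^{-1/2}\Big(M_T+\int_J\phi\,(n-L_T)_+^{1/2}\,dw'\Big).
\]
Conditioning on the path gives
\[
\E e^{i\xi_n(\phi)}=e^{-\|\phi\|_J^2/2}\,\E\exp\Big(\frac{iM_T}{\sqrt n}+\frac{\langle M\rangle_T}{2n}\Big)=e^{-\|\phi\|_J^2/2}.
\]
By linearity, the $\xi_n(\phi_j)$ are independent standard normal variables. On $\{n\le n_J\}$ we have $Y_n(\phi_j)=\langle f,\phi_j\rangle+n^{-1/2}\xi_n(\phi_j)$.

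On one block, write this relation as $Y=\theta+n^{-1/2}\xi$ in $\R^d$. The inequalities
\[
\big||\xi|^2-d\big|\le\ve d,\qquad|\langle\xi,\theta\rangle|\le\ve\sqrt d\,|\theta|
\]
fail with probability at most $4e^{-D^2/8}$. Since $n_J\le T/|J|\le T^2$, at most $T^C\exp(D^{3/2})$ triples $(J,n,l)$ are involved. Outside a negligible event the inequalities hold for all of them.

Put $\tau=n|\theta|^2/d$. Then $\big|n|Y|^2/d-1-\tau\big|\le2\ve(1+\tau)$. Hence $\lambda_l\le\tau/(1+\tau)$ and $1-\lambda_l\le(1+C\ve)/(1+\tau)$, so that
\[
\frac nd\,|\lambda_lY-\theta|^2\le(1+2\ve)\big((1-\lambda_l)^2\tau+\lambda_l^2\big)\le(1+C\ve)\frac\tau{1+\tau}.
\]
Now sum over the blocks. By \eqref{ell}, the omitted blocks contribute at most $T^{-3}\|f\|^2_{\beta,J}$. The first assertion follows from $\tau/(1+\tau)\le\tau$.
\end{proof}

\section{Upper bound}

\subsection{A bound with an additive remainder}

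We first prove that
\begin{equation}\label{add}
\cR_T(\hat S_*,S)\le(1+C\ve)\rho_T(S)+CD^{23}T^{\nu-1}.
\end{equation}
The supremum in \eqref{rho} stands outside the expectation. We must therefore bound the loss by $Q(g;L_T)$ for a \emph{nonrandom} profile $g$.

For a cell $J\subset X$, let $\delta=\pi d/|J|$ and define a profile $g^J$ supported over $J$ by
\[
g^J(x,\omega)=g_{J,l}\quad\text{for}\quad
\begin{cases}(l-1)\delta<\omega\le l\delta,\ \ l\ge1,&\text{if $J$ is fine},\\
(l+1)\delta<\omega\le(l+2)\delta,\ \ l\ge-1,&\text{if $J$ is coarse}.\end{cases}
\]
Each of these rectangles has mass $d$ under $\pi^{-1}dx\,d\omega$. We have $\omega_{J,j}\ge l_+\delta$ for $j\in B_l$, and $\delta=\pi\ve$ on coarse cells. So \eqref{ell} gives
\begin{equation}\label{en}
\cE(g^J)\le(1+C\ve)\|f\|^2_{\beta,J}.
\end{equation}

Work outside the negligible events of Propositions \ref{P1}(b,c) and \ref{P2}. We claim that every cell $J\subset X$ with $\osc_J\ln m\le3\ve$ satisfies
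\begin{equation}\label{cell}
\int_J(\hat f_J-f)^2L_T^\nu\le(1+C\ve)Q(g^J;L_T)
+CU\big(\ell_0\|f\|^2_{\beta,J}+d\,\mathbf 1_{\{J\text{ fine}\}}\big).
\end{equation}
If $n_J\le3\ell_0$, then $\max_JL_T\le C\ell_0$. The left side is then at most $C\ell_0^\nu\|f\|_J^2\le CU\ell_0\|f\|_J^2$. Otherwise $n_J\le L_T\le(1+C\ve)n_J$ on $J$, and \eqref{cell} follows from Proposition \ref{P2}. Its last term accounts for the blocks $l=-1,0$ of a fine cell.

Let $g^{\rm fine}$ be the sum of the $g^J$ over the fine cells in $X$. In the interval problem we take $g=g^{\rm fine}$ and sum \eqref{cell}.

In the line problem the loss outside $X$ vanishes. For a coarse cell $K\subset X$, put $o_K=\osc_K\ln m$ and $\gamma_K=\gamma(o_K)$. These numbers are nonrandom. There are three cases.
\begin{itemize}
\item Suppose $o_K>3\ve$. Then $\hat\gamma_K=1=\gamma_K$. Indeed, if $n_K>3\ell_0$, apply Proposition \ref{P1}(c) to an initial segment of $K$ on which $\ln m$ oscillates by exactly $3\ve$. It gives $\osc_K\ln L_T\ge2\ve$.
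\item Suppose $o_K\le3\ve$ and $n_K>3\ell_0$. Then $|\hat\gamma_K-\gamma_K|\le2\ve$. Moreover, $\hat\gamma_K=0$ if $o_K\le\ve/2$.
\item Suppose $o_K\le3\ve$ and $n_K\le3\ell_0$. Then $\max_KL_T\le C\ell_0$, and the loss on $K$ is at most $C\ell_0\|f\|_K^2$.
\end{itemize}
Over $K$, define
\[
g=(\gamma_K+2\ve)\,g^{\rm fine}+(1-\gamma_K+2\ve)\,g^K .
\]
In the first two cases $g\ge\hat\gamma_Kg^{\rm fine}+(1-\hat\gamma_K)g^K$. There we apply convexity of the loss, then \eqref{cell}, then concavity of $Q$. By \eqref{rough}, the term $d$ in \eqref{cell} is incurred on at most $CD^{19}$ fine cells.

In both problems we have obtained
\[
\int_I(\hat f-f)^2L_T^\nu\le(1+C\ve)Q(g;L_T)+CD^{23}U .
\]
The profile $g$ is nonrandom, and $\cE(g)\le(1+C\ve)r$ by \eqref{en} and superadditivity. Hence $\Psi_T(g,S)\le(1+C\ve)\rho_T(S)$.

On the event considered, $\sup_IL_T\le T^2$ and $\|\hat f\|_I^2\le C$, so the final truncation is inactive. On its complement the loss is at most $2T^3+2\int_If^2L_T^\nu$. Taking expectations and using \eqref{U} proves \eqref{add}.

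\subsection{The remainder is of smaller order}

Theorem \ref{T1} follows from \eqref{add} once we show that, for some $c_0>0$,
\begin{equation}\label{poly}
\inf_{S\in W}\rho_T(S)\ge T^{\nu-1+c_0}.
\end{equation}
In the interval problem this follows from Theorem \ref{T3}(i), whose proof uses only Proposition \ref{P1}.

In the line problem, let $\Omega^{2\beta+1}=T^{1/10}$ and $g_0=cT^{-9/10}$. Take $g=g_0$ on $X\times(0,\Omega]$ and $g=0$ elsewhere. Since $|X|\le3T^{4/5}$, we have $\cE(g)\le r$ for small $c$. Also
\[
Q(g;L_T)\ge\frac\Omega{2\pi}\int_X\min(1,g_0L_T)\,dx .
\]
Work outside the events of Proposition \ref{P1}(b,c). If $g_0L_T\le1$ everywhere, the integral equals $g_0T\ge1$. Otherwise $g_0L_T\ge1/2$ on some fine cell, and the integral is at least $D^{-7}/2$. Thus $\rho_T(S)\ge c\,\Omega D^{-7}$, which proves \eqref{poly} and Theorem \ref{T1}. \qed

\section{Lower bound}

Fix $\eta\in(0,1/4)$. Constants in this section may depend on $\eta$. Put $T_\pm=(1\pm\eta)T$ if $\nu=1$, and $T_\pm=(1\mp\eta)T$ if $\nu=0$. Then $\Psi_{T_-}\le\Psi_T\le\Psi_{T_+}$.

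A prior on the drift changes the law of the local time. The next lemma, proved in Appendix A.3, controls this effect.

\begin{lemma}\label{L}
Along a regular sequence, uniformly over $S\in\cU_T$ and profiles with $\cE(g)\le r$,
\[
\Psi_{T_-}(g,S_0)-o(\rho_T)\le\Psi_T(g,S)\le\Psi_{T_+}(g,S_0)+o(\rho_T).
\]
\end{lemma}

Take suprema over $g$ and let $\eta\to0$. By \eqref{reg},
\begin{equation}\label{cont}
\sup_{S\in\cU_T}|\rho_T(S)/\rho_T-1|\to0 .
\end{equation}
In view of Theorem \ref{T1}, part (i) of Theorem \ref{T2} will follow if the minimax risk over $\cU_T$ is at least $(1-o(1))\rho_T$.

\medskip\noindent\textbf{Step 1: a discrete profile.}
Partition $X$ into the coarse cells with $\osc\ln m_{S_0}\le\ve/2$ and the remaining fine cells. By \eqref{rough} there are at most $CD^{19}$ of the latter. Proposition \ref{P1}(c) applies to every cell of this partition, under every $S\in\cU_T$.

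Choose a profile with $\cE\le r$ for which $\Psi_{T_-}(\cdot,S_0)\ge\rho_{T_-}-T^{\nu-1}$. Delete its parts with $x\notin X$ or $\omega>T^{2/\beta}$. By Proposition \ref{P1}(a,b), this lowers $\Psi_{T_-}$ by $O(T^{\nu-1})$.

Replace the profile by its averages $\bar g_{J,j}$ over the rectangles $J\times(\omega_{J,j-1},\omega_{J,j}]$, $j\ge1$. Each has mass one under $\pi^{-1}dx\,d\omega$, so $\sum\varpi(\omega_{J,j-1})\bar g_{J,j}\le r$. On cells with $\osc\ln L_{T_-}\le4\ve$, Jensen's inequality shows that averaging loses at most a factor $1-C\ve$ in $Q$. The cells with $\max L_{T_-}\le3\ell_0$ contribute at most $C\ell_0U$ in total. By \eqref{U}, the total loss in $\Psi_{T_-}$ is at most $C\ve\rho_{T_-}+C\ell_0T^{\nu-1}$.

Now make four changes.
\begin{enumerate}
\item On coarse cells, shift the index $j$ to $j+d$. This moves frequencies by $\pi\ve$ and leaves $\Psi$ unchanged.
\item On fine cells, delete the indices $j\le d$. After these two changes, $\sum\varpi(\omega_{J,j})\bar g_{J,j}\le(1+C\ve)r$.
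\item Delete the terms of this sum that exceed $T^{-c_0/2}$. There are at most $2rT^{c_0/2}$ of them.
\item Multiply the profile by $1-\eta$.
\end{enumerate}
One rectangle contributes at most $CT^{\nu-1}$ to $\Psi_{T_-}$. By \eqref{poly}, the deletions cost $o(\rho_{T_-})$. We obtain a step profile $g$ with at most $T^C$ nonzero values $\sigma_{J,j}$, all with $d<j\le T^C$, such that
\begin{equation}\label{prof}
\begin{gathered}
\sum\varpi(\omega_{J,j})\sigma_{J,j}\le(1-\eta/2)r,\qquad
\max\varpi(\omega_{J,j})\sigma_{J,j}\le T^{-c_0/2},\\
\Psi_{T_-}(g,S_0)\ge(1-\eta-o(1))\rho_{T_-}.
\end{gathered}
\end{equation}

\medskip\noindent\textbf{Step 2: the prior.}
Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\eta$. Let the $\theta_{J,j}$ be independent $\mathcal N(0,\sigma_{J,j})$ variables, with joint law $\Pi$. Put
\[
V_{J,j}(x)=\sqrt{\frac2{|J|}}\;\chi\Big(\frac{x-z_J}{|J|}\Big)\frac{\sin(\omega_{J,j}(x-z_J))}{\omega_{J,j}},
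\qquad f_\theta=\sum\theta_{J,j}V'_{J,j}.
\]
Since $\omega_{J,j}|J|\ge\pi d$, Leibniz's rule and trigonometric orthogonality give, for each fixed $i\ge0$,
\begin{equation}\label{leib}
\|f_\theta^{(i)}\|_J^2\le(1+C/d)\sum_j\omega_{J,j}^{2i}\theta_{J,j}^2 .
\end{equation}
It follows that $\|f_\theta\|^2_{\beta,I}\le(1+C/d)\sum\varpi(\omega_{J,j})\theta^2_{J,j}$. For fractional $\beta$, restrict the infimum in \eqref{norm} to the functions $f_{\theta'}$ and use \eqref{int} below. Also $\|V'_{J,j}\|_J^2\to\int\chi^2$ uniformly, by the Riemann--Lebesgue lemma.

Let $\Xi$ be the event that $\sum\varpi(\omega_{J,j})\theta_{J,j}^2\le(1-\eta/4)r$ and $|\theta_{J,j}|\le D\sigma_{J,j}^{1/2}$ for all $J,j$. By \eqref{prof} and the exponential Chebyshev inequality, $\Pi(\Xi^c)$ is negligible. On $\Xi$,
\[
\sup_x\Big|\sum\theta_{J,j}V_{J,j}(x)\Big|\le C\sqrt H\,D\,T^{-c_0/4}\sum_{j\le T^C}\frac1j=o(D^{-3}).
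\]
Therefore $S_0+f_\theta\in\cU_T$ on $\Xi$.

\medskip\noindent\textbf{Step 3: the Bayes risk.}
Let $\E$ denote expectation over $\theta$ and the path. By Girsanov's theorem, the likelihood with respect to $\P_{S_0}$ is
\[
\exp\Big(\int_0^Tf_\theta(y_t)\,\big(dy_t-S_0(y_t)\,dt\big)-\frac12\int f_\theta^2L_T\,dx\Big).
\]
So the posterior is Gaussian. By \eqref{leib} with $i=0$, its covariance matrix dominates the diagonal matrix with entries $\sigma_{J,j}/(1+(1+C/d)\sigma_{J,j}\max_JL_T)$.

Let $\Delta$ be the loss of an arbitrary estimator. Its posterior mean is at least the trace of the posterior covariance times the Gram matrix of the $V'_{J,j}$ in $L_2(L_T^\nu dx)$. Hence
\[
\E(\Delta\mid y)\ge(1-2\eta)B,\qquad
B=\sum_{J,j}\frac{(\min_JL_T)^\nu\,\sigma_{J,j}}{1+\sigma_{J,j}\max_JL_T}\le T^C .
\]
We may assume that $\Delta$ is finite. Given the path, it is the squared norm of a Gaussian vector, so $\E(\Delta^2\mid y)\le3\,\E(\Delta\mid y)^2$. By the Cauchy--Schwarz inequality,
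\[
\E(\Delta\mathbf 1_\Xi\mid y)\ge(1-2\eta)B\,\big(1-\sqrt{3\,\Pi(\Xi^c\mid y)}\big).
\]
The expectation of $B\sqrt{\Pi(\Xi^c\mid y)}$ is at most $T^C\sqrt{\Pi(\Xi^c)}$, which is negligible. Consequently
\[
\sup_{S\in\cU_T}\cR_T(\hat S,S)\ge\E\,\Delta\mathbf 1_\Xi\ge(1-2\eta)\inf_{S\in\cU_T}\E_SB-o(\rho_T).
\]

As in Step 1, Proposition \ref{P1}(c) and \eqref{U} give $\E_SB\ge(1-C\ve)\Psi_T(g,S)-C\ell_0T^{\nu-1}$. By Lemma \ref{L}, \eqref{poly} and \eqref{prof},
\[
\inf_{\hat S}\sup_{S\in\cU_T}\cR_T(\hat S,S)\ge(1-3\eta)\rho_{T_-}-o(\rho_T).
\]
Letting $\eta\to0$ and using \eqref{reg} proves Theorem \ref{T2}(i).

\medskip\noindent\textbf{Step 4: most horizons are regular.}
In the line problem, $h(u)=\ln\rho_{e^u}$ is nondecreasing. We have $\rho_T\le r\sup_x\E_{S_0}L_T(x)\le CT$. Together with \eqref{poly}, this gives $0\le h(u)\le2u$ for $u\ge u_0$. For $A\ge4$, let $E_A$ be the set of $u\ge u_0+2$ such that
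\[
h(u+v)-h(u-\min(v,1))\le Av\quad\text{for all }v>0 .
\]
Every sequence $T_n\to\infty$ with $\ln T_n\in E_A$ is regular.

If $u\le u_1$, the inequality is automatic for $v\ge u_1$. For $v<u_1$, apply the Hardy--Littlewood weak type inequality to the measure $dh$ on $(u_0,2u_1)$, whose mass is at most $4u_1$. It shows that $[u_0+2,u_1]\setminus E_A$ has length at most $Cu_1/A$. By part (i), the set in part (ii) has upper logarithmic density at most $C/A$. Since $A$ is arbitrary, Theorem \ref{T2} is proved. \qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{P1}}

We use two classical descriptions of local time.

\emph{Laplace transforms} \cite[Chapter II]{BS}. For $\lambda>0$, let $u_+$ and $u_-$ be the increasing and decreasing fundamental solutions of $(mu')'=2\lambda mu$, with $u_\pm(0)=1$. Put $v_\pm=|u_\pm'|/u_\pm$ and $\bar v=(v_++v_-)/2$. The time $\zeta=\zeta(x,\ell)=\inf\{t:L_t(x)>\ell\}$ satisfies $\{\zeta<t\}=\{L_t(x)>\ell\}$ and
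\begin{equation}\label{lap}
\E_Se^{-\lambda\zeta}=e^{-\psi},\qquad\psi=\Big|\int_0^xv_{\sgn x}\Big|+\ell\,\bar v(x).
\end{equation}
The Wronskian $m\,u_+u_-\bar v$ is constant. Dirichlet's principle gives
\begin{equation}\label{dir}
m(x)v_+(x)=\inf\int_{-\infty}^x(F'^2+2\lambda F^2)\,m,
\end{equation}
where the infimum is over compactly supported absolutely continuous $F$ with $F(x)=1$. The same holds for $v_-$ on $(x,\infty)$.

\emph{Ray--Knight theorems} \cite[Chapter XI]{RY}. Fix $z$, and put $m_z=m/m(z)$ and $s_z(x)=\int_z^x1/m_z$. Then $s_z(y_t)$ is a Brownian motion run with a continuous clock $A_t$. If $\mathsf l$ is the local time of this Brownian motion, then
\begin{equation}\label{rk}
L_t(x)=m_z(x)\,\mathsf l_{A_t}(s_z(x)).
\end{equation}
Let $\tau_n=\inf\{u:\mathsf l_u(0)>n\}$. On each side of $0$, the field $Z_n=\mathsf l_{\tau_n}-\mathsf l_{\tau_0}$ is a squared Bessel process of dimension $0$ started at $n$. The field $\mathsf l_{\tau_0}$ is stochastically dominated by one of dimension $2$ started at $0$.

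\medskip
(a) Take $\lambda=1/T$ and, by symmetry, $x\ge0$. The assumptions give $m\ge c\,m(x)$ on $[x-1,x]$. So \eqref{dir} yields
\begin{equation}\label{vbar}
\bar v(x)\ge c/T .
\end{equation}
Since $\P_S(\zeta<T)\le e^{1-\psi}$, the first claim follows. Integration in $\ell$ gives
\[
\E_SL_T(x)\le\frac e{u_+(x)\bar v(x)}=\frac{e\,m(x)u_-(x)}{\bar v(0)}\le CTm(x).
\]

(b) The probability of reaching $R_+$ by time $T$ is at most $e/u_+(R_+)$. Integrating the equation for $u_+$ twice gives, for $z<z'$,
\[
\frac{u_+(z')}{u_+(z)}\ge1+\frac2T\int_z^{z'}\!\!\int_z^x\frac{m(x')}{m(x)}\,dx'\,dx .
\]
Under $\mathbf H_2)$ we have $m(x)\le Ce^{-cx}$, because $|\int_0^xf|\le\sqrt{rx}$. Hence $u_+(H)\ge cT^{-1}e^{cH}$.

Under $\mathbf H_1)$, take $\lfloor T^{1/2}\rfloor$ consecutive intervals of length $T^{3/10}$ in $[0,R_+]$. All but $CT^{3/10}$ of them have $\osc\ln m\le1$, and each of these contributes a factor of at least $1+T^{-2/5}/e$. Hence $u_+(R_+)\ge\exp(cT^{1/10})$. The left end of $X$ is treated in the same way.

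(c) Let $z$ be the left end of a fine cell in $X$, or $z=0$. The process $Z_n$ is a martingale with bracket $4\int Z_n$. Stop it when it deviates from $n$ by $\ve^2n/8$, and apply the exponential martingale inequality. For $\mathsf l_{\tau_0}$, use the Gaussian tail of the maximum of a planar Brownian motion. Together these give
\[
\P\Big(\sup_{|s|\le3H}|\mathsf l_{\tau_n}(s)-n|>\ve^2n/4\Big)\le C\exp(-c\ve^4n/H).
\]
The sum over all such $z$ and all integers $n\ge\ell_0-1$ is negligible. Outside these events, \eqref{rk} and monotonicity in time show that, for all $t$ and all $x$ with $|s_z(x)|\le3H$,
\begin{equation}\label{ratio}
\begin{aligned}
L_t(z)<\ell_0&\ \Longrightarrow\ L_t(x)\le2\ell_0m_z(x),\\
L_t(z)\ge\ell_0&\ \Longrightarrow\ \Big|\ln\frac{L_t(x)}{m_z(x)L_t(z)}\Big|\le\ve^2 .
\end{aligned}
\end{equation}
On an interval as in (c), $|\ln m_z|\le3\ve$ and $|s_z|\le3H$. This proves the claim.

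(d) For a recurrent process, \eqref{rk} gives $\zeta(0,\ell)=\int m(x)Z_\ell(s_0(x))\,dx$. Here $Z_\ell(s)$ has mean $\ell$ and variance $4\ell|s|$. In the interval problem, $m(x)/m(z)\le Ce^{-c|x-z|}$ for $z$ between $0$ and $x$. So $m|s_0|\le C$ and $\int\sqrt m\le C$. Thus $\zeta(0,\ell)$ has mean $\ell/q(0)$, and its standard deviation is at most $2\sqrt\ell\int m|s_0|^{1/2}\le C\sqrt\ell$. Chebyshev's inequality with $\ell=(1\pm\eta/2)Tq(0)$ controls $L_T(0)$. Then \eqref{ratio} with $z=0$ extends the control to $I$. \qed

\subsection{Proof of inequality \eqref{ell}}

Put $c_j=\langle f,\phi_j\rangle$ and $\omega_j=\omega_{J,j}$, and let $e_j$, $j\ge1$, be the normalized cosines on $J$. Suppose $f^{(i)}\in L_2(J)$ with $1\le i<d$. Expand $f^{(i)}$ in the cosine basis if $i$ is even, and in the sine basis if $i$ is odd. Integrating $i$ times gives
\[
f=P+\sum_{j\ge1}\theta_je_j,\qquad\deg P\le i,\qquad\sum_j\omega_j^{2i}\theta_j^2\le\|f^{(i)}\|_J^2 .
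\]
For every $n\ge0$, the function $P+\sum_{j\le n}\theta_je_j$ lies in the span of $(\phi_j)_{j\le n}$. Hence $\sum_{j>n}c_j^2\le\sum_{j>n}\theta_j^2$. Summation by parts yields $\sum\omega_j^{2i}c_j^2\le\|f^{(i)}\|_J^2$. With Parseval's identity, this proves \eqref{ell} for integer orders.

For fractional $\beta$, apply the integer case to $f-f_1$ and $f_1$ in \eqref{norm}, and minimize coordinatewise. The result follows from
\begin{equation}\label{int}
\frac{\sin\pi\alpha}\pi\int_0^\infty\min_{x\in\R}\big(\varpi_k(c-x)^2+u\varpi_{k+1}x^2\big)\frac{du}{u^{1+\alpha}}
=\varpi_k^{1-\alpha}\varpi_{k+1}^\alpha\,c^2 ,
\end{equation}
where the weights are evaluated at $\omega_j$. \qed

\subsection{Proof of Lemma \ref{L}}

Fix $x$ and $\ell$. Let $\psi_k$ and $\tilde\psi_k$ be the exponents \eqref{lap} at $\lambda=k/T$ under $S_0$ and $S$, and put $\psi=\psi_1$. For $S\in\cU_T$ we have $|\ln(m_S/m_{S_0})|\le2D^{-3}$. By \eqref{dir} and Jensen's inequality,
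\begin{equation}\label{psi}
e^{-4D^{-3}}\psi_k\le\tilde\psi_k\le e^{4D^{-3}}\psi_k,\qquad\psi\le\psi_k\le k\psi .
\end{equation}

Let $\Gamma:[0,\infty]\to[0,1]$ be continuous, equal to $1$ near $0$ and equal to $0$ near $\infty$. We claim that, uniformly in $x$, $\ell$ and $S$,
\begin{equation}\label{gam}
|\E_S\Gamma(\zeta/T)-\E_{S_0}\Gamma(\zeta/T)|\le o(1)\,e^{-\psi}(1-e^{-\psi})+Ce^{-\psi/2}\mathbf 1_{\{\psi>D^2\}} .
\end{equation}
Put $\xi=e^{-\zeta/T}$. If $\psi>D^2$, the claim follows from $\Gamma(\zeta/T)\le C\xi$.

Let $\psi\le D^2$. By \eqref{psi} and $\psi\le(1+\psi)(1-e^{-\psi})$, for each fixed $k\ge1$,
\[
|\E_S\xi^k-\E_{S_0}\xi^k|\le CkD^{-3}\psi e^{-\psi}\le CkD^{-1}e^{-\psi}(1-e^{-\psi}).
\]
We can write $\Gamma(\zeta/T)=\xi+\xi(1-\xi)\Gamma_1(\xi)$ with $\Gamma_1$ continuous on $[0,1]$. By concavity and \eqref{psi}, the expectation of $\xi(1-\xi)$ is at most $2e^{-\psi}(1-e^{-\psi})$ under both laws. Uniform approximation of $\Gamma_1$ by polynomials now proves \eqref{gam}.

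Take $\Gamma$ to fall from $1$ to $0$ on $[1,1+\eta]$, and then on $[1-\eta,1]$. Up to the error \eqref{gam}, $\P_S(L_T(x)>\ell)$ then lies between the two numbers $\P_{S_0}(L_{(1\pm\eta)T}(x)>\ell)$. We integrate these bounds using
\[
\E\frac{Lg}{1+Lg}=\int_0^\infty\frac{g\,\P(L>\ell)}{(1+\ell g)^2}\,d\ell,\qquad
\E\frac{g}{1+Lg}=\int_0^\infty\frac{g^2\,\P(L\le\ell)}{(1+\ell g)^2}\,d\ell,
\]
together with the identity $e^{-\psi}=\int_0^\infty\P_{S_0}(L_{uT}(x)>\ell)\,e^{-u}du$.

For $\nu=0$, the error \eqref{gam} is $o(1)(1-e^{-\psi})$. For $\nu=1$, it is at most $o(1)e^{-\psi}+Ce^{-D^2/4}e^{-c\ell/T}$ by \eqref{vbar}, and the second term contributes at most $CrTe^{-D^2/4}$ to $\Psi$. In both cases the total error is a negligible term plus
\[
o(1)\int_0^\infty\Psi_{uT}(g,S_0)\,e^{-u}du .
\]
This is $o(\rho_T)$ by \eqref{reg} and \eqref{poly}. \qed

\subsection{Proof of formula \eqref{dual} and Theorem \ref{T3}}

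As a function of $r>0$, the value $\rho[\Lambda]$ is concave and nondecreasing. It therefore equals
\[
\inf_{\mu>0}\Big\{\mu r+\sup_{\cE(g)<\infty}\big(\E Q(g;\Lambda)-\mu\cE(g)\big)\Big\}.
\]
The integrand of $\E Q-\mu\cE$ is $\int_0^g(G_x(u)-\mu\varpi)\,du$, and $G_x$ is nonincreasing. Pointwise maximization and monotone convergence give \eqref{dual}.

Suppose that $\Lambda=n(x)$ is nonrandom, and replace $\varpi$ by $\omega^{2\beta}$. The triple integral in \eqref{dual} becomes $p\,\mu^{-1/(2\beta)}\frac\beta{\beta+1}\int_In^{\nu/p-1}$. The infimum over $\mu$ is then
\begin{equation}\label{hom}
\mathsf P\Big(\int_In^{\nu/p-1}\Big).
\end{equation}
Since $\varpi\ge\omega^{2\beta}$, this is an upper bound for $\rho[n]$.

\medskip\noindent\emph{Parts (i) and (ii).}
For the lower bound, take $g(x,\omega)=T^{-1}g_0(x,T^{p-1}\omega)$. Here $g_0$ is bounded, has bounded support, and satisfies $\pi^{-1}\iint\omega^{2\beta}g_0<r$. Then $\cE(g)\le r$ for large $T$. Since $L_T(x)/T\to q(x)$ in probability, $T^{p-\nu}\Psi_T(g,S)\to Q(g_0;q)$. The supremum over $g_0$ is \eqref{hom} with $n=q$. In (i) this bound is uniform, by Proposition \ref{P1}(d) and because $\{\ln q_S:S\in W\}$ is relatively compact in $C(I)$.

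For the upper bound in (i), Proposition \ref{P1}(d) gives $\rho_T(S)\le\rho[(1-\eta)Tq]+rC_\eta/T$, and we apply \eqref{hom}. In (ii), $Q$ is concave in $\Lambda$, so $\rho_T\le\mathsf P(\int(\E L_T)^{1/(2\beta)})$. By Proposition \ref{P1}(a), $L_T(x)/T$ is uniformly integrable and $\E L_T/T\le Cq$. Dominated convergence completes the proof.

\medskip\noindent\emph{Part (iv).}
For $\nu=1$, the substitution $g(x,\omega)\mapsto A^{-1}g(x/A,\omega)$ preserves $\cE$. It shows that
\begin{equation}\label{scale}
\rho[\Lambda]=A\,\rho[\Lambda(A\,\cdot)/A],\qquad A>0 .
\end{equation}
Take $A=\sqrt T$ and use Brownian scaling. The Brownian local time $L_1(x)$ has the law of $(|N|-|x|)_+$. The constant is positive and at most $r\,\E|N|$.

\medskip\noindent\emph{Part (iii).}
Take $A=T^{1/(\kappa+1)}$ and $\Lambda_T(x)=L_T(Ax)/A$. Since $L_T(0)/T\to q(0)$, formula \eqref{rk} shows that, with probability tending to one, $L_T$ lies between the two fields $m\,Z_\ell(s_0)$ with $\ell=(1\pm\eta)Tq(0)$. The variable $Z_\ell(s)$ has the law of $\ell Z(|s|/\ell)$. For $x\ne0$,
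\[
\frac{Tq(Ax)}A\to\frac c{|x|^\kappa},\qquad
\frac{|s_0(Ax)|}{Tq(0)}\to\frac{|x|^{\kappa+1}}{c(\kappa+1)} .
\]
Hence $\Lambda_T(x)$ converges in law to $\Lambda(x)$. Fatou's lemma in \eqref{rho} gives $\liminf\rho[\Lambda_T]\ge\rho[\Lambda]>0$.

By Proposition \ref{P1}(a), the functions $G_x(u)$ associated with $\Lambda_T$ are at most $\min(C|x|^{-\kappa},1/(4u))$. They converge pointwise for $u>0$. With this majorant, the integral over $u$ and $\omega$ in \eqref{dual} is
\[
\frac14\int_0^\infty\ln_+\frac{C|x|^{-\kappa}}{\mu\varpi(\omega)}\,d\omega
\le C_\mu|x|^{-\kappa/(2\beta)}\mathbf 1_{\{|x|\le C_\mu\}} .
\]
This is integrable because $\kappa<2\beta$. Dominated convergence for each fixed $\mu$ gives $\limsup\rho[\Lambda_T]\le\rho[\Lambda]<\infty$. Now \eqref{scale} finishes the proof. \qed

\end{document}
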